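# Bayesian inference for Riemannian Gaussian distributions: polynomial time in rank one, NP-hardness for real positive-definite matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

On a symmetric space of non-positive curvature, a Gaussian prior and a Gaussian likelihood give a posterior whose mode is found by convex optimisation. This article studies the cost of computing its barycentre, computing its normalising factor, and sampling from it.

For real positive-definite $N\times N$ matrices, all three tasks are hard in the worst case, already with two observations and any fixed rational variances above an absolute constant. In particular, it is NP-hard to locate the posterior barycentre within distance $c\sqrt N$. The same holds for quaternion matrices and for the Siegel domain. The hard instances have polynomial bit-size, but are very ill-conditioned.

On every rank-one symmetric space of non-compact type, a randomised algorithm carries out all three tasks. Its cost is polynomial in the dimension, the number of observations, the diameter of the data, the variances and their inverses, and the inverse accuracy.

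**keywords :** Gaussian distribution ; Symmetric space ; Bayesian inference ; Riemannian barycentre ; NP-hardness ; Log-concave sampling

## 1 Introduction

The Gaussian model has long been the standard example of a Bayesian problem that can be solved by hand. In a Euclidean space, the posterior is again Gaussian, and its mode, mean and normalising factor are explicit.

Pennec carried Gaussian distributions over to Riemannian manifolds [1], and their theory on symmetric spaces of non-positive curvature was developed in [2, 3]. On such a space $M$, the distribution $P(x,\sigma)$ has density proportional to $\exp(-d^2(\cdot,x)/2\sigma^2)$. Give $x$ the prior $P(z,\tau)$, and observe $y_1,\dots,y_n$. The posterior density, with respect to Riemannian volume, is

$$\pi(x)=\frac1Z\exp\left[-\frac{d^2(x,z)}{2\tau^2}-\sum_{i=1}^n\frac{d^2(x,y_i)}{2\sigma^2}\right]\tag{1}$$

The function $-\log\pi$ is $\alpha$-strongly convex along geodesics, where

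$$\alpha=1/\tau^2+n/\sigma^2\tag{2}$$

Gradient descent therefore finds the mode $\hat x_{\rm MAP}$, in a number of steps polynomial in the diameter of the data.

The minimum mean square error estimator $\hat x_{\rm MMS}$ is the barycentre of $\pi$. Said, Mostajeran and Heuveline [3] studied it for $n=1$, and noted that it appears far more difficult to compute than the mode. They approximated it using a Metropolis-Hastings chain, which is geometrically ergodic at an unspecified rate. This leaves open whether the difficulty lies in the method or in the problem.

In a Euclidean space, log-concave densities can be sampled and integrated in polynomial time [4, 5]. On a manifold, the Bakry-Émery criterion [6] requires convexity to outweigh negative Ricci curvature. For (1), this means $\alpha>N/4$ on real positive-definite $N\times N$ matrices, and $\alpha>D-1$ on hyperbolic space of dimension $D$. Quantitative sampling results assume non-negative curvature [7], or depend on contraction or log-Sobolev constants [8, 9]. They give no polynomial bound for (1) below these thresholds. In the other direction, negative curvature is known to slow down optimisation [10], and sampling can be harder than optimisation for specially constructed non-convex functions [11]. To my knowledge, the complexity of the model (1) itself has not been determined.

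Section 2 shows that the difficulty lies in the problem. For real positive-definite matrices, approximating $\hat x_{\rm MMS}$ or $Z$ is NP-hard whenever $n\ge2$ and $\alpha$ is below an absolute constant (Theorem 2.1). The potential in (1) leaves nothing to design, so a whole graph has to be encoded in the relative position of three points.

Section 3 shows that the difficulty disappears in rank one. There, inference takes polynomial time, with no condition relating $\alpha$ to the curvature (Theorem 3.1).

Several ideas are borrowed. The encoding of many linear conditions in two matrices goes back to Gelfand and Ponomarev [12]. Reductions from approximate optimisation through bistable gadgets are familiar in approximate counting [13]. Spencer and Zirnbauer found hidden Euclidean convexity in a hyperbolic model that violates the Bakry-Émery criterion [14]. The mixture used in Section 3 is an elementary substitute for the Hartman-Watson representation of the Gaussian function [15] (Proposition 4.2).

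## 2 Positive-definite matrices and NP-hardness

Paragraph 2.1 states the main result. Paragraph 2.2 compares a distant Gaussian potential with a Busemann function. Paragraph 2.3 uses this to confine the posterior to matrices with a prescribed block structure.

Paragraph 2.4 contains the central computation: integrating out one small block creates a non-convex interaction between two scalar blocks. Paragraph 2.5 builds the independent set problem from this interaction, and Paragraph 2.6 completes the proof.

### 2.1 The main result

Let $\mathrm P(N)$ be the space of real positive-definite matrices, with distance $d(x,y)=\|\log(y^{-1/2}xy^{-1/2})\|$, where $\|\cdot\|$ is the Frobenius norm. NP-hardness refers to polynomial-time Turing reductions.

**Theorem 2.1.** *There exist absolute constants $\alpha_0,c>0$ with the following property. Fix $n\ge2$ and rational $\sigma^2,\tau^2$ such that $\alpha\le\alpha_0$. Let the input consist of $N$ and rational matrices $z,y_1,\dots,y_n\in\mathrm P(N)$.*

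*(i) It is NP-hard to compute a matrix within distance $c\sqrt N$ of $\hat x_{\rm MMS}$.*

*(ii) It is NP-hard to compute $\log Z$ with additive error at most $cN$.*

*(iii) Unless $\mathrm{NP}=\mathrm{RP}$, no randomised polynomial-time algorithm has an output that can be coupled with a sample from $\pi$ so that the two lie within distance $c\sqrt N$ with probability at least $3/4$.*

An error of $c\sqrt N$ allows every eigenvalue to be wrong by a constant factor. The theorem extends to two other families of spaces considered in [3].

**Corollary 2.1.** *Theorem 2.1 also holds, with other absolute constants, for quaternion positive-definite $N\times N$ matrices and for the Siegel domain of rank $N$.*

### 2.2 Distant observations

Write a symmetric matrix as $H=c_0I+\sum_kc_kP_k$. Here, $c_k>0$, and $P_k$ is the orthogonal projector onto the sum $W_k$ of the eigenspaces of the $k$ largest distinct eigenvalues. Put

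$$b_H(x)=c_0\log\det x+\sum_kc_k\log\det(x|W_k)\tag{3}$$

where $x|W$ is the restriction of the quadratic form $x$ to $W$.

This is $\|H\|$ times the Busemann function of the ray $t\mapsto e^{-tH}$ [16] (Chapter II.10). It is convex and $\|H\|$-Lipschitz. Moreover, $-\mathrm{grad}\,b_H(x)$ is the initial velocity of the ray from $x$ which is asymptotic to $e^{-tH}$ and has the same speed. If $p\in\mathrm P(N)$ commutes with $H$, then (3) gives

$$b_H(p^{1/2}xp^{1/2})=b_H(x)+\mathrm{tr}(H\log p)\tag{4}$$

**Lemma 2.1.** *Let $E$ be a symmetric matrix commuting with $H$, and let $\ell\ge0$. Define $r(x)$ by*

$$\tfrac12d^2(x,e^{E-\ell H})=\tfrac12\ell^2\|H\|^2-\ell\,\mathrm{tr}(HE)+\ell\,b_H(x)+r(x)$$

*Then $0\le r(x)\le\frac12d^2(x,e^E)$ and $\|\mathrm{grad}\,r(x)\|\le d(x,e^E)$. The upper bound on $r(x)$ is attained when $x$ commutes with $H$.*

**Proof :** let $y=e^{E-\ell H}$. The Lipschitz bound $b_H(x)\le b_H(y)+\|H\|d(x,y)$ and (4) give $r(x)\ge\frac12(d(x,y)-\ell\|H\|)^2$.

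Let $y'$ be the point reached at time $\ell$ by the asymptotic ray from $x$. Then $\mathrm{grad}\,r(x)=\mathrm{Exp}_x^{-1}(y')-\mathrm{Exp}_x^{-1}(y)$. In non-positive curvature, $\mathrm{Exp}_x^{-1}$ is 1-Lipschitz, and the distance between asymptotic rays does not increase. Hence
$$\|\mathrm{grad}\,r(x)\|\le d(y',y)\le d(x,e^E)$$
Integrating from $e^E$, where $r$ vanishes, gives the upper bound.

If $x$ commutes with $H$, then $d(x,y)=\|\log(e^{-E/2}xe^{-E/2})+\ell H\|$. Expanding the square and using (4) gives equality. ■

### 2.3 Two observations impose a block structure

Let $M\subset\mathrm P(N)$ be a complete totally geodesic submanifold through $I$, with tangent space $\mathfrak p$ at $I$. For Theorem 2.1, $M=\mathrm P(N)$.

Choose $H_0,H_1,E\in\mathfrak p$ with $[E,H_0]=0$. Let $\mathfrak m$ be the space of elements of $\mathfrak p$ that commute with both $H_0$ and $H_1$. Then $M_0=\exp\mathfrak m$ is totally geodesic. Let $\Lambda\ge2$ bound $N$, $\|H_0\|$, $\|H_1\|$ and $\|E\|$, and assume

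$$\mathrm{dist}(v,\mathfrak m)\le\Lambda\big(\|[H_0,v]\|+\|[H_1,v]\|\big)\qquad\text{for }v\in\mathfrak p\tag{5}$$

Put $H_2=-H_0-H_1$, and $H_i=0$ for $i>2$. For large $L$, consider the data

$$z=e^{E-L\tau^2H_0}\quad;\quad y_i=e^{-L\sigma^2H_i}\tag{6}$$

Their contributions of order $L$ to the potential cancel on $M_0$, and are positive elsewhere. What remains on $M_0$ is

$$U_0(x)=\frac{d^2(x,e^E)}{2\tau^2}+\frac{n\,d^2(x,I)}{2\sigma^2}\tag{7}$$

Let $Z_0(E)=\int_{M_0}e^{-U_0}$, and let $\pi_0$ be the distribution on $M_0$ with density $e^{-U_0}/Z_0(E)$.

**Proposition 2.1.** *There is a constant $C=C(n,\sigma,\tau)$ such that the following holds for $L\ge\Lambda^C$, and for any data in $M$ within distance $L^{-2}$ of (6). The $L^1$-Wasserstein distance between $\pi$ and $\pi_0$ is at most $1$, and*

$$\big|\log Z-L\,\mathrm{tr}(H_0E)-\log Z_0(E)-C_L\big|\le1$$

*where $C_L$ does not depend on $E$.*

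The proof is in Appendix A. The important freedom is that $e^E$ need not belong to $M_0$.

### 2.4 A non-convex interaction

Identify $\mathbb C^2$ with $\mathbb R^4$, and let $J$ be multiplication by $i$. The elements of $\mathrm P(4)$ that commute with $J$ form the space $\mathrm H(2)$ of Hermitian matrices

$$X=\begin{pmatrix}p&\zeta\\ \bar\zeta&q\end{pmatrix}\qquad p,q>0\;,\quad\Delta=pq-|\zeta|^2>0$$

A *gadget* is a real block-diagonal matrix of size 18, of the form

$$(X\oplus X)\oplus(X\oplus e^s)\oplus(X\oplus e^{s'})\qquad s,s'\in\mathbb R$$

The three brackets will be called its *factors*, and the six summands its *slots*.

Fix an integer $\kappa\ge3$ and a shift $\theta\in\mathbb R$, and put $\lambda=1+1/\kappa$. Attach a matrix $H_f$ to each factor $f$, as follows.

- For the first factor, $H_f=\frac18P_W-\frac\lambda4I$, where $W=\{(\xi_1,\xi_2,\bar\xi_2,\bar\xi_1):\xi\in\mathbb C^2\}$.
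- For the second, $H_f=\kappa P_W$, where $W$ is the real line through $(1,0,1)\in\mathbb C^2\oplus\mathbb R$.
- For the third, $H_f=\kappa P_W$, where $W$ is the real line through $(0,1,e^{\theta/2})$.

The restriction of $X\oplus X$ to the first subspace is a Hermitian form in $\xi$, with diagonal entries $p+q$ and off-diagonal entry $2\zeta$. Its real determinant is proportional to $((p-q)^2+4\Delta)^2$. Thus, up to a constant, the three functions $b_{H_f}$ add up to

$$b(X,s,s')=\tfrac14\log\big((p-q)^2+4\Delta\big)-\lambda\log\Delta+\kappa\log(p+e^s)+\kappa\log(q+e^{s'+\theta})$$

**Lemma 2.2.** *For a suitable absolute constant $\kappa$,*

$$-\log\int_{\mathrm H(2)}e^{-b(X,s,s')}\,\mathrm{vol}(dX)=\phi(s'+\theta-s)+(\kappa-\lambda)(s+s')+s'/2+\text{const}\tag{8}$$

*where $\phi$ is a continuous function, independent of $\theta$, with*

$$\lim_{u\to+\infty}\phi(u)=0\quad;\quad\phi(-u)=\phi(u)+u/2\quad;\quad\min\phi<0\tag{9}$$

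**Proof :** after integration over $\arg\zeta$, the invariant volume is proportional to $\Delta^{-2}\,dp\,dq\,d\Delta$. Substitute $p=e^sP$, $q=e^{s'+\theta}Q$ and $\Delta=pqV$. This gives (8), with

$$e^{-\phi(u)}=\frac{\mathbb E\left[\big((e^{-u}P-Q)^2+4e^{-u}PQV\big)^{-1/4}\right]}{\mathbb E\,[Q^{-1/2}]}\tag{10}$$

Here, $P,Q,V$ are independent. The first two have density proportional to $t^{\lambda-1}(1+t)^{-\kappa}$ on $(0,\infty)$, and $V$ has density proportional to $t^{\lambda-2}$ on $(0,1)$.

The variable in the numerator is at most $|e^{-u}P-Q|^{-1/2}$. Since $Q$ has a bounded density, it is bounded in $L^{3/2}$, uniformly in $u$. Uniform integrability gives continuity and the limit in (9). Exchanging $P$ and $Q$ gives the second property.

For the third, let $\kappa\to\infty$. Then $V\to0$ in probability, and $(\kappa P,\kappa Q)$ converges in law to a pair $(P_\infty,Q_\infty)$ of independent standard exponential variables. Also,

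$$\mathbb E[(\kappa Q)^{-1/2}]=\frac{\Gamma(\lambda-\frac12)\,\Gamma(\kappa-\lambda+\frac12)}{\sqrt\kappa\;\Gamma(\lambda)\,\Gamma(\kappa-\lambda)}\longrightarrow\Gamma(\tfrac12)$$

The density of $Q_\infty-P_\infty/4$ is $\frac45e^{-t}$ for $t>0$, and $\frac45e^{4t}$ for $t<0$. By Fatou's lemma,

$$\liminf_{\kappa\to\infty}e^{-\phi(\log4)}\ge\frac{\mathbb E\,|Q_\infty-P_\infty/4|^{-1/2}}{\Gamma(\frac12)}=\frac45\left(1+\frac12\right)=\frac65$$

So $\phi(\log4)<0$ for large $\kappa$. The minimum is attained, by the first two properties. ■

**Remark :** the function $b$ is jointly convex along geodesics. In a Euclidean space, Prékopa's theorem would make $\phi$ convex. Instead, $\phi$ has a wall on the left, then a well, then a plateau. Two such functions facing each other form a double well. ■

### 2.5 Independent sets

Fix $\kappa$ as above, and put $\mu=-\min\phi>0$. Consider a graph with $m$ vertices, maximum degree at most 3, and independence number $\iota$.

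For a large integer $T$, choose a rational $a$ within $1/T$ of a fixed minimiser of $\phi$, and a rational $\mu'$ within $1/T$ of $\mu$. Put $\varphi(u)=\phi(a+u)$. For $u\in\mathbb R^m$, define

$$\begin{aligned}\mathcal E(u)={}&6\sum_j\big[\varphi(u_j)+\varphi(T-u_j)+\mu\big]\\&+\sum_{\text{edges }ij}\big[\varphi(T+u_i-u_j)+\varphi(T-u_i+u_j)\big]+\frac{\mu'}T\sum_j(\deg j-1)\,u_j\end{aligned}\tag{11}$$

Let $Y(u)=|\sum_ju_j/T-\iota|$, and let $e_j$ be the distance from $u_j$ to the interval $[-\sqrt T,T+\sqrt T]$.

**Lemma 2.3.** *For every $\varepsilon>0$ there is $T\ge4$, independent of the graph, such that*

$$\mathcal E(u)\ge-\mu\iota+\mu Y(u)+\sum_je_j-\mu\varepsilon m\qquad\text{for all }u\tag{12}$$

*Moreover, $\mathcal E(u^*)\le-\mu\iota+\mu\varepsilon m$, where $u^*$ is $T$ times the indicator of a maximum independent set.*

**Proof :** all $o(1)$ terms refer to $T\to\infty$, and are uniform in $u$ and in the graph. Call $j$ *good* if $u_j$ is within $\sqrt T$ of $0$ or $T$, and *bad* otherwise. Put $t_j=1$ if $|u_j-T|\le\sqrt T$, and $t_j=0$ otherwise.

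In each bracket of (11), one argument of $\varphi$ is at least $T/2$. Therefore, (9) gives the following bounds.

- A vertex bracket is at least $-o(1)$. At a bad vertex, it is at least $\mu+e_j/2-o(1)$.
- An edge bracket is at least $-\mu-o(1)$. If both ends are good and $t_i=t_j$, it is $o(1)$.

In addition, $|u_j/T-t_j|$ is $o(1)$ at a good vertex, and at most $1+e_j/T+o(1)$ at a bad one.

In $\mathcal E(u)-\mu Y(u)$, replace each edge bracket by $-\mu\mathbf 1_{t_i\ne t_j}$. In the linear term and in $Y$, replace $u_j/T$ by $t_j$, and $\mu'$ by $\mu$. Up to $o(1)(m+\sum_je_j)$, these replacements increase the expression by at most $6\mu$ per bad vertex: $3\mu$ from its edges, $2\mu$ from the linear term, and $\mu$ from $Y$. The first sum in (11) contributes at least $6\mu+3e_j-o(1)$ for each such vertex. With $k=\sum_jt_j$, it follows that

$$\mathcal E(u)-\mu Y(u)\ge\mu\Big(2\sum_{\text{edges }ij}t_it_j-k-|k-\iota|\Big)+\sum_je_j-o(1)m$$

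Any $k$ vertices span at least $\max(k-\iota,0)$ edges, so the expression in large parentheses is at least $-\iota$. This proves (12). The last statement follows by substitution, since $\varphi(0)=-\mu+o(1)$. ■

### 2.6 Proof of Theorem 2.1

There exists $\varepsilon_0>0$ such that computing $\iota$ within $\varepsilon_0m$ is NP-hard, for graphs of maximum degree 3 [17]. Put $\varepsilon=\varepsilon_0/100$, and fix $T$ by Lemma 2.3. One may assume that $m$ exceeds any given constant.

**The instance.** Introduce scalar variables $s_0,\dots,s_m$, and put $u_j=s_j-s_0$. Counted with multiplicity, (11) contains at most $15m$ terms $\varphi$. Each has the form $\phi(s'+\theta-s)$, where $s,s'$ are two of these variables and $\theta\in\{a,a+T\}$.

For each term, take $K$ gadgets, each with its own variable $X$. The constant $K$ is chosen below. For each $s_j$, add one more factor, consisting of the single slot $e^{s_j}$. Let $M_0$ be the set of all direct sums so obtained, as the variables $s_j$ and $X$ vary. These matrices have size $N\le272Km$.

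**Lemma 2.4.** *The set $M_0$ is of the form described in 2.3. The matrices $H_0,H_1$ have integer entries, $H_0$ is scalar on each factor, and their norms and the constant in (5) are polynomial in $N$.*

**Proof :** number the factors $1,2,\dots$, and let $H_0$ act on each factor as multiplication by its number. Define the diagonal blocks of $H_1$ in the same way, using a numbering of the slots.

The other blocks of $H_1$ vanish, except for the following links and their transposes. Each scalar slot in a gadget is linked, by the entry $1$, to the single-slot factor of the same variable. The four slots of each $X$ are linked in a cycle by the blocks $I,I,I,J$, in an order where consecutive slots belong to different factors.

Suppose $\|[H_0,v]\|+\|[H_1,v]\|=\delta$, and put $h=1+2\|H_1\|$. Delete the blocks of $v$ between different factors, to obtain $v'$. Then $\|v-v'\|\le\delta$, and $\|[H_1,v']\|\le h\delta$.

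No link lies inside a factor. Deleting also the blocks between different slots therefore gives $v''$ with $\|v'-v''\|\le h\delta$ and $\|[H_1,v'']\|\le h^2\delta$.

The blocks of this last commutator are the differences $v_k-v_l$ or $Jv_k-v_lJ$ along the links. Thus $v''$ is within $O(h^2\delta)$ of a matrix whose slots agree for each variable, and whose slots of size 4 commute with $J$. These are exactly the elements of $\log M_0$, and they commute with $H_0$ and $H_1$. ■

Let $E=-\tau^2\bigoplus_fH_f$, which commutes with $H_0$. On the factor $e^{s_j}$, the matrix $H_f$ is a number, and $b_{H_f}=H_fs_j$. Choose these numbers to cancel the linear terms in (8), and to supply $K$ times the linear term in (11). They are rational and $O(Km)$.

Take $\Lambda$ and $L$ polynomial in $m$, as Proposition 2.1 allows. The logarithms of the data (6) have polynomial norm. Rational approximations within distance $L^{-2}$ can therefore be computed in polynomial time. These form the instance.

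**The distribution $\pi_0$.** Apply Lemma 2.1 to each factor, with $\ell=\tau^2$ and with zero in place of $E$. Then (7) becomes $U_0=\text{const}+b+\varrho$, where $b$ is the sum of all the $b_{H_f}$, and

$$s_0^2/\sigma^2\le\varrho(x)\le\tfrac\alpha2\,d^2(x,I)\tag{13}$$

The volume of $M_0$ is proportional to $\prod ds_j\prod\mathrm{vol}(dX)$. By Lemma 2.2, after adding a constant to $b$, the integral of $e^{-b}$ over all the variables $X$ equals $e^{-K\mathcal E(u)}$. Let $Z'$ be the integral of $e^{-b-\varrho}$ over all the variables.

To bound $Z'$ from below, restrict the integral in three ways.

- Take $s_0\in[0,1]$.
- Take $u$ in a cube of side $\eta\le1$ around $u^*$. By continuity, an absolute constant $\eta$ ensures $\mathcal E(u)\le-\mu\iota+2\mu\varepsilon m$ there.
- Take each $X$ in a compact set that carries a fraction at least $e^{-\mu\varepsilon/15}$ of the integral (8). By Dini's theorem, one compact set serves for all the bounded values of $s,s'$ involved.

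On this region, $d^2(x,I)\le C'Km$, where $C'$ is independent of $K,m,n,\sigma,\tau$. Now set $\alpha_0=2\mu\varepsilon/C'$, and choose $K$ so that $K\mu\varepsilon\ge\log(3T/\eta)$. The upper bound in (13) gives

$$\log Z'\ge K\mu\,(\iota-5\varepsilon m)$$

Next, use (12) and the lower bound in (13). Since $\int e^{-Ke_j}du_j\le3T$ and $\int e^{-s_0^2/\sigma^2}ds_0\le2\sigma$,

$$Z'\,\mathbb E_{\pi_0}\big[e^{K\mu Y}\big]\le2\sigma\,(3T)^m\,e^{K\mu(\iota+\varepsilon m)}\le e^{K\mu(\iota+3\varepsilon m)}$$

for large $m$. These two bounds and Jensen's inequality yield

$$\mathbb E_{\pi_0}[Y]\le8\varepsilon m\quad;\quad|\log Z'-K\mu\iota|\le5K\mu\varepsilon m\tag{14}$$

**Reading off $\iota$.** Let $A$ be the diagonal matrix with entries $1/T$ on one slot of each of $s_1,\dots,s_m$, entries $-1/T$ on $m$ slots of $s_0$, and zeros elsewhere. The function $S(x)=\mathrm{tr}(A\log x)$ equals $\sum_ju_j/T$ on $M_0$. It is $\sqrt m$-Lipschitz on $\mathrm P(N)$, because the logarithm is 1-Lipschitz. Choose $c$ so that $c\sqrt{mN}\le\varepsilon m$ and $cN\le K\mu\varepsilon m$.

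(i) The barycentre $\hat x_0$ of $\pi_0$ lies in $M_0$, which is a Riemannian product of lines and copies of $\mathrm H(2)$. Its coordinates $s_j$ are therefore ordinary expectations, and (14) gives $|S(\hat x_0)-\iota|\le8\varepsilon m$.

Barycentres are 1-Lipschitz for the $L^1$-Wasserstein distance [18] (Theorem 6.3), so $d(\hat x_{\rm MMS},\hat x_0)\le1$. Any $x$ within $c\sqrt N$ of $\hat x_{\rm MMS}$ thus has $|S(x)-\iota|\le10\varepsilon m<\varepsilon_0m$.

(ii) Approximate $\log Z$ for this instance, and for the instance with $E$ replaced by $0$. By Proposition 2.1, this determines $\log(Z_0(E)/Z_0(0))$ within $2cN+2$.

The integral $Z_0(0)$ is a product of Gaussian integrals, one for each variable. Hence $\log(Z_0(E)/Z_0(0))$ differs from $\log Z'$ by explicit terms, and by $O(m)$ copies of finitely many fixed real constants. These constants are only needed to a fixed precision. By (14), one obtains $\iota$ within $10\varepsilon m$.

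(iii) By (14) and Proposition 2.1, $\mathbb E_\pi|S-\iota|\le9\varepsilon m$. So $|S-\iota|\le90\varepsilon m$ with $\pi$-probability at least $0.9$. An algorithm as in (iii) would estimate $\iota$ within $\varepsilon_0m$, with probability at least $0.65$. Taking medians gives $\mathrm{NP}\subset\mathrm{BPP}$, and hence $\mathrm{NP}=\mathrm{RP}$. ■

**Proof of Corollary 2.1 :** each of the two spaces is totally geodesic in $\mathrm P(2N)$ or $\mathrm P(4N)$, and contains $\mathrm P(N)$ with its metric multiplied by a constant. Proposition 2.1 applies, so only Lemma 2.4 needs to be adapted.

The Siegel domain is the space of symplectic matrices in $\mathrm P(2N)$. Replace each of $H_0,H_1,E$ by its image under $H\mapsto\mathrm{diag}(H,-H)$. Since $H_0\succeq I$, the commutator with $\mathrm{diag}(H_0,-H_0)$ controls the off-diagonal blocks. Thus $M_0$ is unchanged, and (5) holds.

For quaternion matrices, give each $X$ two more single-slot factors, with $H_f=0$. Link each new slot to one old slot by $I$. Link it to a second old slot by $\mathbf iI$ for the first new slot, and by $\mathbf jI$ for the second, where $\mathbf i,\mathbf j$ are quaternion units. These links force $X$ to be real, with the same bound as before. The new factors only contribute to $\varrho$. ■

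## 3 Rank one and polynomial time

Paragraph 3.1 states the result. Paragraph 3.2 approximates the posterior by a mixture, indexed by a Euclidean variable. Paragraph 3.3 shows that this mixture can be obtained from a Euclidean log-concave distribution, through a rejection step with constant acceptance probability. Paragraph 3.4 completes the proof.

### 3.1 The result

Let $M$ be a real, complex or quaternion hyperbolic space, or the Cayley hyperbolic plane. Put $\beta=1,2,4$ or $8$, accordingly. Let $D\ge2\beta$ be the dimension of $M$, and normalise its largest sectional curvature to be $-1$. An *operation* means an arithmetic operation, an evaluation of an elementary function, or a uniform random draw.

**Theorem 3.1.** *Let $\Lambda\ge2$ bound $D$, $n$, $\sigma^{\pm1}$, $\tau^{\pm1}$, the distances $d(z,y_i)$, and $1/\varepsilon$. There is a randomised algorithm which uses $\Lambda^{O(1)}$ operations and returns a sample whose law is within total variation $\varepsilon$ of $\pi$. With probability at least $3/4$, it also returns $Z$ with relative error at most $\varepsilon$, and a point within distance $\varepsilon$ of $\hat x_{\rm MMS}$.*

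In this section, poly stands for a quantity bounded by a fixed power of $\Lambda$.

### 3.2 The posterior as a mixture

**Lemma 3.1.** *There is an explicit function*

$$f(x)=C\prod_{j=1}^k\big(\cosh^2d(x,p_j)+c_j\big)^{-w_j}$$

*such that $\int_M|f-Z\pi|\le\varepsilon Z$. Each $p_j$ is one of $z,y_1,\dots,y_n$, each $c_j$ and $w_j$ is positive, and $k$, $w_j^{\pm1}$ and $\log(1+c_j)$ are at most* poly. *In addition, $\mathbb E_\pi[d^2(x,z)]\le$* poly.

**Proof :** for $r,a\ge0$, put

$$\gamma(r,a)=\log\frac{\cosh(a+r)\cosh(a-r)}{\cosh^2a}=\log\frac{\cosh^2r+\sinh^2a}{\cosh^2a}$$

Differentiating twice in $r$ shows that $\int_0^\infty\gamma(r,a)\,da=r^2$. The function $\gamma$ is convex in $r$ and non-increasing in $a$, and $0\le\gamma\le\min(2r,e^{2(r-a)})$.

For integers $R\ge3\Lambda$ and $1/h\ge4R$, define $q(r)=h\sum_{l=1}^{2R/h}\gamma(r,lh)$. Then $q(r)\le r^2$ for all $r$, and

$$r^2-q(r)\le2hR+e^{-2R}\qquad\text{for }r\le R$$

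By convexity, $q(r)\ge rR/4$ for $r\ge R/2$. Obtain $f$ from $Z\pi$ by replacing every squared distance $r^2$ in (1) with $q(r)$. This has the required form.

At distance $r\ge R/2$ from $z$, both $f$ and $Z\pi$ are at most $\exp(-rR/8\Lambda^2)$. The area of the sphere of radius $r$ is $O(e^{2Dr})$. The unit ball about $z$ shows that $Z\ge e^{-\mathrm{poly}}$, independently of $R$. Thus, if $R$ is a large enough power of $\Lambda$, the region $r\ge R/2$ contributes at most $\varepsilon Z/4$ to either integral, even with the weight $1+r^2$. This also proves the last statement.

On the remaining ball, $0\le\log(f/Z\pi)\le\alpha(2hR+e^{-2R})$. This is at most $\varepsilon/4$ when $R$, and then $1/h$, are large enough powers of $\Lambda$. ■

For $s\in\mathbb R^k$, put $g_s(x)=\sum_je^{s_j}\cosh^2d(x,p_j)$. By the gamma integral, $f$ is an explicit multiple of the $x$-marginal of the measure

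$$\exp\Big[\sum_j(w_js_j-c_je^{s_j})-g_s(x)\Big]\,ds\;\mathrm{vol}(dx)\tag{15}$$

### 3.3 A log-concave envelope

For unit vectors $\xi,\eta\in T_xM$, the law of cosines in $M$ reads

$$\begin{aligned}\cosh^2d\big(\mathrm{Exp}_x(r\xi),\mathrm{Exp}_x(\rho\eta)\big)={}&\cosh^2\rho\cosh^2r-\tfrac12\langle\xi,\eta\rangle\sinh2\rho\sinh2r\\&+\|\Pi_\eta\xi\|^2\sinh^2\rho\sinh^2r\end{aligned}\tag{16}$$

Here, $\Pi_\eta$ is the orthogonal projector, of rank $\beta$, onto the real, complex, quaternion or octonion line through $\eta$. For $\beta\le2$, (16) is immediate in the projective model. The other cases reduce to the complex hyperbolic plane, by $SU(2,1)$-reduction [19] (Chapter IX, Section 3).

Let $x_s$ be the minimiser of $g_s$, and put $a(s)=g_s(x_s)$. Sum (16) at $x=x_s$, with weights $e^{s_j}$. The terms linear in $\xi$ cancel, since the gradient vanishes. Hence

$$g_s(\mathrm{Exp}_{x_s}(r\xi))=a(s)\cosh^2r+Q_s(\xi)\sinh^2r\tag{17}$$

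where $Q_s$ is a non-negative quadratic form. Since $\sinh^2\le\cosh^2$, its trace is at most $\beta a(s)$.

In polar coordinates about $x_s$, the measure (15) becomes

$$e^{-F(s,r)}\,e^{-Q_s(\xi)\sinh^2r}\,ds\,dr\,d\xi\tag{18}$$

where

$$F(s,r)=\sum_j(c_je^{s_j}-w_js_j)+a(s)\cosh^2r-\log\big(\sinh^{D-1}r\,\cosh^{\beta-1}r\big)$$

Call $e^{-F}ds\,dr\,d\xi$ the *envelope*.

**Proposition 3.1.** *The function $F$ is convex on $\mathbb R^k\times(0,\infty)$. Under the envelope, the conditional expectation of $e^{-Q_s(\xi)\sinh^2r}$, given any value of $s$, is at least $e^{-\beta}$.*

**Proof :** each function $s_j+2\log\cosh d(x,p_j)$ is convex along geodesics of $\mathbb R^k\times M$. So is $\log g_s(x)$, the logarithm of the sum of their exponentials. Minimising over $x$ shows that $\log a(s)$ is convex. Therefore $a(s)\cosh^2r$ is log-convex, and hence convex. The last term of $F$ is convex because $D\ge\beta$.

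Given $s$, the variable $v=\sinh^2r$ has density proportional to $e^{-a(s)v}v^{D/2-1}(1+v)^{\beta/2-1}$. Integration by parts gives

$$a(s)\,\mathbb E[v]=\frac D2+\Big(\frac\beta2-1\Big)\,\mathbb E\Big[\frac v{1+v}\Big]\le D$$

The direction $\xi$ is uniform and independent of $v$, so $\mathbb E[Q_s(\xi)]\le\beta a(s)/D$. Thus $\mathbb E[Q_s(\xi)v]\le\beta$, and Jensen's inequality completes the proof. ■

### 3.4 Proof of Theorem 3.1

The following standard result will be used. Let $F$ be convex on a box in $\mathbb R^l$, with $|F|\le e^A$, and suppose its values are available to any requested number of digits. Then $e^{-F}$ can be sampled within total variation $\varepsilon$, and integrated with relative error $\varepsilon$ and confidence $0.99$, at a cost polynomial in $l$, $A$ and $1/\varepsilon$ [5]. The required starting point is a near-minimiser, found by the ellipsoid method [20].

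**Restriction to a box.** Under (15), normalised, Lemma 3.1 gives $d(x,z)\le$ poly with probability $1-O(\varepsilon)$. Given $x$, the variable $e^{s_j}(\cosh^2d(x,p_j)+c_j)$ is gamma distributed with shape $w_j$. So all $|s_j|$ are at most poly, with probability $1-O(\varepsilon)$. By Proposition 3.1, the same holds under the normalised envelope.

For such $s$, one has $|\log a(s)|\le$ poly. The bound $\mathbb E[\sinh^2r]\le D/a(s)$ gives $r\le$ poly, with probability $1-\varepsilon$. The density of $r$ is increasing up to $\min(1,(4a(s))^{-1/2})$, so also $r\ge e^{-\mathrm{poly}}$, with probability $1-\varepsilon$. These bounds define a box that carries all but a fraction $O(\varepsilon)$ of the envelope. On it, $|F|\le e^{\mathrm{poly}}$.

**Evaluation of $F$.** By (16), the Hessian of the convex function $\log g_s$ is at most $4$. By (17), the gap $G=\log(g_s/a(s))$ is at least $2\log\cosh d(\cdot,x_s)$. Convexity then bounds $\|\mathrm{grad}\log g_s\|^2$ below by a constant times $\min(1,G)$.

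Gradient descent from $z$ therefore finds $x_s$ and $\log a(s)$ within $\delta$, in $O(\Lambda+\log(1/\delta))$ steps. Taking $\delta=e^{-\mathrm{poly}}$ suffices, since all the log-densities involved have Lipschitz constants at most $e^{\mathrm{poly}}$ on the box.

**The algorithm.** Sample $(s,r)$ from $e^{-F}$ on the box, and $\xi$ uniformly. Accept $\mathrm{Exp}_{x_s}(r\xi)$ with probability $e^{-Q_s(\xi)\sinh^2r}$, and otherwise repeat, up to $O(\log(1/\varepsilon))$ times. By (18), Proposition 3.1 and Lemma 3.1, the output is within total variation $O(\varepsilon)$ of $\pi$.

Up to an explicit constant and a relative error $O(\varepsilon)$, the number $Z$ is the integral of $e^{-F}$ times the acceptance probability. The latter is bounded below, and can be estimated by averaging.

Finally, let $x_1,x_2,\dots$ be independent samples from $\pi$. Form the inductive mean $\bar x_l$, by moving a fraction $1/l$ of the way from $\bar x_{l-1}$ to $x_l$. Then $\mathbb E[d^2(\bar x_l,\hat x_{\rm MMS})]\le\mathbb E_\pi[d^2(x,z)]/l$, by [18] (Theorem 4.7 and its proof). So $l=$ poly samples suffice. Samples within total variation $1/(100l)$ of $\pi$ can be coupled to agree with all of these, with probability $0.99$. Dividing $\varepsilon$ by a constant completes the proof. ■

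**Remark :** the two theorems leave several cases open. Theorem 2.1 says nothing about a single observation, about well-conditioned or typical data, or about the range $\alpha_0<\alpha\le N/4$. Its gadget uses complex conjugation, so the proof does not apply when $M$ is the space of complex positive-definite matrices. Theorem 3.1 does not cover irreducible spaces of fixed rank greater than one. ■

## A Proof of Proposition 2.1

Here, poly is a quantity bounded by a power of $\Lambda$, with exponent depending only on $n,\sigma,\tau$. Write $|x|=d(x,I)$. Assume first that the data are exactly (6).

By Lemma 2.1, the potential in (1) equals $V-L\,\mathrm{tr}(H_0E)$, plus a constant independent of $E$, where

$$V=LB+U\quad;\quad B=b_{H_0}+b_{H_1}+b_{H_2}$$

The same lemma shows that $U\ge0$, that $U=U_0$ on $M_0$, and that $\|\mathrm{grad}\,U(x)\|\le\alpha(\Lambda+|x|)$.

**Normal coordinates.** Since $M_0$ is totally geodesic, each $x\in M$ is uniquely of the form $x=x_0^{1/2}e^\nu x_0^{1/2}$, with $x_0\in M_0$ and $\nu\in\mathfrak p$ orthogonal to $\mathfrak m$. The point $x_0$ is the projection of $x$, so $|x_0|\le|x|$ and $d(x,x_0)=\|\nu\|$. By (4) and $H_0+H_1+H_2=0$, one has $B(x)=B(e^\nu)$.

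Congruence by $x_0^{1/2}$ is an isometry that preserves $M_0$. Hence $\mathrm{vol}(dx)=\mathcal J(\nu)\,d\nu\,\mathrm{vol}_{M_0}(dx_0)$, with $\mathcal J$ independent of $x_0$.

Put $\mathcal A=\frac12\mathrm{ad}\,\nu$. At $x_0=I$, the differential of the coordinates, translated back to $I$, is $\cosh\mathcal A$ on $\mathfrak m$ and $\sinh\mathcal A/\mathcal A$ on its orthogonal complement. Thus $\mathcal J$ is $\det(\sinh\mathcal A/\mathcal A)$ times the determinant of the compression of $\mathcal A\coth\mathcal A$ to $\mathfrak m$. It follows that

$$1\le\mathcal J(\nu)\le e^{2N^2\|\nu\|}\tag{19}$$

**Growth of $B$.** Let $P$ project onto a subspace $W$, let $\|\nu\|\le1$, and put $\chi(t)=\log\det(e^{t\nu}|W)$. Differentiation gives $\chi'(0)=\mathrm{tr}(P\nu)$. It also shows that $\chi''(t)$ is the squared Hilbert-Schmidt norm of the map $W\to\mathbb R^N/W$ induced by $\nu$, computed with the scalar product $e^{t\nu}$.

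For $t\in[0,1]$, this is at least $e^{-2}\chi''(0)=\frac12e^{-2}\|[P,\nu]\|^2$. So

$$\log\det(e^\nu|W)-\mathrm{tr}(P\nu)\ge\|[P,\nu]\|^2/30$$

In (3), $\sum_kc_k\le2\|H\|$. The Cauchy-Schwarz inequality then gives, for $H\ne0$,

$$b_H(e^\nu)-\mathrm{tr}(H\nu)\ge\|[H,\nu]\|^2/(60\|H\|)$$

Sum over $H_0,H_1,H_2$, and use (5). By convexity along rays, for all $\nu$ orthogonal to $\mathfrak m$,

$$B(e^\nu)\ge\min(\|\nu\|^2,\|\nu\|)/\mathrm{poly}\tag{20}$$

In particular, $\mathrm{grad}\,B(I)=0$. Since $V$ is $\alpha$-strongly convex, with $V(I)\ge0$ and $\|\mathrm{grad}\,V(I)\|\le\alpha\Lambda$,

$$V(x)\ge\tfrac\alpha4|x|^2-\alpha\Lambda^2\tag{21}$$

**Comparison.** Let $\bar V(x)=LB(e^\nu)+U_0(x_0)$. In normal coordinates, $e^{-\bar V}\mathrm{vol}$ is a product measure, whose normalised $x_0$-marginal is $\pi_0$. Its total mass is $Z_0(E)$ times a number independent of $E$. Compare $V$ and $\bar V$ on

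$$\Omega=\{x:\ |x_0|\le L^{1/10},\ \|\nu\|\le L^{-1/3}\}$$

The ball of radius $1/L$ about $I$ shows that both $e^{-V}$ and $e^{-\bar V}$ have total mass at least $L^{-\mathrm{poly}}$.

Outside $\Omega$, (20) or (21) gives $V\ge L^{1/5}/\mathrm{poly}$. Average this bound with (21), and recall that spheres of radius $r$ have area $O(e^{N^2r})$. This gives

$$\int_{M\setminus\Omega}(1+|x|)\,e^{-V}\,\mathrm{vol}(dx)\le\exp\big(\mathrm{poly}-L^{1/5}/\mathrm{poly}\big)$$

The same bound holds for $\bar V$: integrate over $\nu$ using (19) and (20), and over $x_0$ using (21) on $M_0$. Inside $\Omega$, the gradient bound on $U$ gives $|V-\bar V|\le\mathrm{poly}\cdot L^{-7/30}$.

Moving the data by at most $L^{-2}$ changes the potential by at most $\mathrm{poly}\cdot L^{-2}(L+|x|)$. This affects none of these estimates.

The two total masses therefore have ratio $1+O(\mathrm{poly}\cdot L^{-7/30})$, which proves the statement about $Z$. The set $\Omega$ has diameter $O(L^{1/10})$, and projecting it to $M_0$ moves points by at most $L^{-1/3}$. So the Wasserstein distance between $\pi$ and $\pi_0$ is at most $\mathrm{poly}\cdot L^{-2/15}$. This is at most $1$ when $L\ge\Lambda^C$. ■
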